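# Bandwidth selection in the semi-functional partial linear model with many linear covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Aneiros-Pérez and Vieu (2011) stated the asymptotic optimality of a cross-validated bandwidth in the partial linear model with a functional variable, for a fixed number $p$ of linear covariates and under smoothness, identifiability and undersmoothing conditions. We remove these three conditions and let $p$ grow. Under conditions on the error moments and the smoothing weights, their rule is optimal for arbitrary covariates when $p/n$ is negligible relative to the oracle risk. An example shows that this threshold is exact for every kernel that they admit. For homoscedastic errors we then construct a corrected rule. Its regret is negligible relative to the oracle risk with known linear part, for arbitrary covariates, provided that this risk is $o(1-p/n)$ and that small ball probabilities are uniformly comparable.

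**Keywords** Bandwidth selection · Cross-validation · Functional data · Many covariates · Partial linear regression

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

A partial linear model adds a linear effect of $p$ real covariates to a nonparametric effect of a further variable. Its kernel estimators are due to Robinson (1988) and Speckman (1988), and Aneiros-Pérez and Vieu (2006) extended them to the case where the further variable is a curve. The estimators depend on a bandwidth. In purely nonparametric regression, the optimality of cross-validation goes back to Härdle and Marron (1985), with functional versions by Rachdi and Vieu (2007) and Benhenni et al. (2007). For partial linear models with a real smoothing variable and fixed $p$, see Chen and Shiau (1994) and Hong (1999).

The work closest to ours is Aneiros-Pérez and Vieu (2011), hereafter APV. Their main theorem says that, in the functional model, the error at the cross-validated bandwidth is almost surely equivalent to the smallest error. It takes $p$ fixed and needs smoothness, undersmoothing and identifiability. The last condition excludes covariates computed from the curve, a case that APV leave open. Later work on the model includes Bayesian bandwidths (Shang 2014), variable selection among many covariates (Aneiros et al. 2015) and nearest neighbour smoothing (Ling et al. 2020). Selection with many regressors in linear models was studied by Leeb (2008) and Anatolyev (2021).

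To our knowledge, the behaviour of the APV rule for growing $p$ has not been determined. Li (1987) and Andrews (1991) proved general optimality theorems for linear estimators, and we use their method of moment bounds. Their theorems do not cover this rule, which deletes an observation from the smoother but keeps it in the estimate of the linear part. Moreover, for large $p$ a ratio tending to one is a weak guarantee, since it tolerates any loss of order $o(p/n)$.

We obtain three kinds of results, under the assumptions of Sect. 4.1.

1. We identify the bias caused by the incomplete deletion (Theorem 1). For smoothers of bounded norm, the APV rule is optimal whenever $p/n$ is negligible relative to the oracle risk, with no smoothness or identifiability. If the covariates satisfy smoothness and identifiability conditions uniformly, $p$ may even be proportional to $n$ (Corollary 1).
2. For arbitrary covariates the threshold is exact (Theorem 4). For homoscedastic errors, constant weights and smoothers of norm one, the worst limiting ratio to the oracle is 5 (Theorems 1 and 5).
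3. Corrected rules pass the threshold. For homoscedastic errors, one of them has a regret bound containing no term in $p/n$ (Theorem 2, Corollary 2). Another allows heteroscedasticity, under a leverage condition (Theorem 3).

Sections 2 and 3 define the estimators and the selection rules. The positive results are in Sect. 4 and the examples showing their sharpness are in Sect. 5. Section 6 discusses limitations, and the Appendix contains the proofs.

## 2 The model and estimators

We observe
$$Y_i=\sum_{j=1}^pX_{ij}\beta_j+m(T_i)+\varepsilon_i\qquad(i=1,\dots,n),\tag{1}$$
where the $T_i$ lie in a space with a semi-metric $d$. In vector form, $\mathbf Y=\mathbf r+\boldsymbol\varepsilon$ with $\mathbf r=\mathbf X\boldsymbol\beta+\mathbf m$. All ingredients, including $p$, may depend on $n$. When the design is random, we condition on the designs of all sample sizes and require the assumptions for almost every realization.

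The kernel $K$ is nonincreasing on $[0,\infty)$, vanishes on $(1,\infty)$ and has $K(1/2)>0$. The smoothing matrix $\mathbf W_h$ has entries
$$w_{ij}(h)=\frac{K(d(T_i,T_j)/h)}{\sum_lK(d(T_i,T_l)/h)}.$$
Let $\widehat{\boldsymbol\beta}_h$ be any least squares coefficient of $(\mathbf I-\mathbf W_h)\mathbf Y$ on $(\mathbf I-\mathbf W_h)\mathbf X$. Let $\mathbf P$ and $\mathbf P_h$ be the orthogonal projections on the column spaces of $\mathbf X$ and $(\mathbf I-\mathbf W_h)\mathbf X$. The fitted vector is
$$\widehat{\mathbf r}_h=\mathbf X\widehat{\boldsymbol\beta}_h+\mathbf W_h(\mathbf Y-\mathbf X\widehat{\boldsymbol\beta}_h)=\mathbf S_h\mathbf Y,\qquad \mathbf S_h=\mathbf W_h+\mathbf P_h(\mathbf I-\mathbf W_h).\tag{2}$$
It is unique even when $\widehat{\boldsymbol\beta}_h$ is not.

## 3 Bandwidth selection

### 3.1 Global and location adaptive cross-validation

Fix weights $G_i\in[0,1]$, depending neither on $h$ nor on the errors, and put $\mathbf G=\operatorname{diag}(G_i)$. The global rule takes $G_i=G(T_i)$. The location adaptive rule at a curve $t$ takes $G_i=G_{n,t}(T_i)$, concentrated near $t$. We treat the two together.

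We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\mathbf A\|_G=\|\mathbf G^{1/2}\mathbf A\|_F$ for vectors and matrices. The loss is
$$\mathrm{ASE}(h)=n^{-1}\|\widehat{\mathbf r}_h-\mathbf r\|_G^2 .$$
A selector $h_n$ with values in a finite set $H_n$ is *asymptotically optimal* if
$$\mathrm{ASE}(h_n)\big/\min_{H_n}\mathrm{ASE}\to1\quad\text{a.s.}\tag{3}$$
Its *regret* is $\mathrm{ASE}(h_n)-\min_{H_n}\mathrm{ASE}$.

APV compute $\widehat{\boldsymbol\beta}_h$ from the whole sample and then smooth $\mathbf Y-\mathbf X\widehat{\boldsymbol\beta}_h$ at $T_i$ with the weights $w_{ij}/(1-w_{ii})$, $j\ne i$. Their selector $\widehat h$ therefore minimizes over $H_n$
$$\mathrm{CV}(h)=\frac1n\sum_{i:G_i>0}G_i\Big(\frac{Y_i-\widehat r_{h,i}}{1-w_{ii}(h)}\Big)^2.\tag{4}$$

### 3.2 Corrected selection rules

The matrix $\mathbf L_h=\mathbf S_h-\mathbf P$ describes what smoothing adds to ordinary least squares. Put $N=\operatorname{tr}\{\mathbf G(\mathbf I-\mathbf P)\}$ and $V(h)=\|\mathbf L_h\|_G^2$. Let $\widetilde h$ minimize
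$$\mathrm{FPE}(h)=\frac{\|\mathbf Y-\widehat{\mathbf r}_h\|_G^2}{n}\cdot\frac{N+V(h)}{\|\mathbf I-\mathbf S_h\|_G^2}\tag{5}$$
over $\{h\in H_n:V(h)\le N/4\}$. Under our assumptions this set is nonempty for large $n$. If $\mathbf S_h$ were an orthogonal projection and $\mathbf G=\mathbf I$, then (5) would be proportional to the final prediction error of Akaike (1970) for a sample of size $N$.

For heteroscedastic errors, let $\widehat h^+$ minimize (4) with $w_{ii}(h)$ replaced by $(\mathbf L_h)_{ii}$. Neither rule needs a pilot bandwidth or knowledge of the error variance.

## 4 Asymptotic optimality of the bandwidth selectors

### 4.1 Assumptions

Let $\widehat{\mathbf r}_0=\mathbf m+\mathbf P(\mathbf Y-\mathbf m)$ be the fit available when $m$ is known, and let $\mathrm{ASE}_0$ be its loss. Define
$$R(h)=n\,E\,\mathrm{ASE}(h),\qquad \rho(h)=E\|\widehat{\mathbf r}_h-\widehat{\mathbf r}_0\|_G^2,\qquad R^*(h)=E\|\mathbf W_h(\mathbf m+\boldsymbol\varepsilon)-\mathbf m\|_G^2,\tag{6}$$
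and denote their minima over $H_n$ by $R_n$, $\rho_n$ and $R_n^*$. Thus $R_n/n$ is the oracle risk, and $R_n^*/n$ is the oracle risk when $\boldsymbol\beta$ is known. Put $\Lambda=\max_{H_n}\|\mathbf W_h\|$. Since rows sum to one, $\|\mathbf W_h\|\ge1$. The letters $c,C$ denote positive constants.

The general assumptions are the following, for some $q\ge2$. Series are summed from some $n$ on.
$$\text{The }\varepsilon_i\text{ are independent and centred, with variances }\sigma_i^2\in[\sigma_-^2,\sigma_+^2]\subset(0,\infty)\text{ and }E|\varepsilon_i|^{2q}\le C.\tag{7}$$
$$\sum_n\sum_{h\in H_n}\big(\|\mathbf W_h\|^2/R(h)\big)^{q/2}<\infty.\tag{8}$$
$$\max_{h\in H_n}\max_{i:G_i>0}|w_{ii}(h)|\to0\quad\text{and}\quad\max_{h\in H_n}\sum_iG_iw_{ii}(h)^2/R(h)\to0.\tag{9}$$

The corollaries replace (8) and (9) by primitive conditions. The $T_i$ are i.i.d. with values in a set $\mathcal C$, and there are a function $\phi$ and $\tau>0$ such that, for large $n$, all $t\in\mathcal C$ and all $h\in H_n$,
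$$c\,\phi(h)\le P(d(T_1,t)\le h/2)\le P(d(T_1,t)\le h)\le C\phi(h),\tag{10}$$
$$\operatorname{card}H_n\le n^C,\qquad n\phi(h)\ge n^\tau,\qquad \nu_n:=\min_{h\in H_n}\frac{\sum_iG_i}{n\phi(h)}\ge n^\tau.\tag{11}$$
We speak of the *standard setting* when (10) and (11) hold and (7) holds for every $q$.

**Remark 1** Condition (8) is of the type used by Li (1987). Nothing is assumed about the smoothness of $m$ or the rank of $\mathbf X$, and the covariates may be functions of the curve.

APV require Hölder conditions of order $\alpha$ on $m$ and on $E(X_j\mid T)$, a covering condition, and a nonsingular covariance matrix for $X-E(X\mid T)$. They also require $nh^{4\alpha}\to0$ and $\phi(h)\gg n^{-1/2}$, and their grid has fewer than $n^{1/8}$ points. For $\alpha=1$ and $\phi(h)=h^k$, their bandwidth conditions force $k<2$. None of these restrictions appears above.

Two conventions should be noted. We read the small ball condition of APV as the uniform two-sided bound (10). We also impose the moment bounds given the whole design, whereas APV impose them given $T$ and add an independence assumption.

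### 4.2 Asymptotic optimality

The effect of keeping the $i$-th observation in $\widehat{\boldsymbol\beta}_h$ is measured by
$$D(h)=\sum_iG_i\sigma_i^2\,[\mathbf P_h(\mathbf I-\mathbf W_h)]_{ii}.$$

**Theorem 1** *Under (7)–(9), almost surely and uniformly in $h\in H_n$,*
$$n\,\mathrm{ASE}(h)=R(h)(1+o(1)),\qquad n\,\mathrm{CV}(h)=\|\boldsymbol\varepsilon\|_G^2+R(h)-2D(h)+o(R(h)).\tag{12}$$
*Consequently,*
$$\mathrm{ASE}(\widehat h)\le(1+o(1))\Big(\min_{H_n}\mathrm{ASE}+\frac{6\sigma_+^2\Lambda p}{n}\Big)\quad\text{a.s.},\tag{13}$$
*and $\widehat h$ is asymptotically optimal if $\Lambda p=o(R_n)$. If $\mathbf G=\mathbf I$ and the variances are equal, then for every $p$ the ratio in (3) for $\widehat h$ is a.s. at most $(1+o(1))(1+4\Lambda)$.*

**Corollary 1** *In the standard setting, $\widehat h$ is asymptotically optimal in each of the following cases.*

*(a) $p=o(\nu_n)$.*

*(b) $G_i\ge c$, $\max H_n\to0$ and $X_{ij}=g_j(T_i)+\eta_{ij}$, where*

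- *the $g_j$ are Hölder with a common exponent and constant;*
- *given the curves, the rows of $\boldsymbol\eta=(\eta_{ij})$ are independent and centred, and each absolute moment of the entries is uniformly bounded;*
- *the smallest eigenvalue of $\boldsymbol\eta^T\boldsymbol\eta/n$ has a positive lower limit a.s.*

With the conventions of Remark 1, case (a) with fixed $p$ contains Theorem 1 of APV and settles the non-identifiable case. It also covers the local rule, when its window satisfies (11). Case (b) allows $p/n$ to tend to any limit below one, for instance when the $\eta_{ij}$ are i.i.d. standard normal.

We turn to the corrected rules.

**Theorem 2** *Assume (7), $\sigma_i=\sigma$ and $\rho_n=o(N)$. Let $s_n\ge0$ be numbers, possibly depending on the design, such that (8) holds with $\rho(h)+s_n$ in place of $R(h)$. Then*
$$\mathrm{ASE}(\widetilde h)-\min_{H_n}\mathrm{ASE}=o\big((\rho_n+s_n)/n\big)\quad\text{a.s.}\tag{14}$$
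*In particular, $\widetilde h$ is asymptotically optimal if (8) holds. If $s_n=0$ is admissible, then*
$$\frac{\mathrm{ASE}(\widetilde h)-\mathrm{ASE}_0}{\min_{H_n}\mathrm{ASE}-\mathrm{ASE}_0}\to1\quad\text{a.s.}$$

The last statement strengthens (3): the cost of estimating $\boldsymbol\beta$ is subtracted from both terms before the ratio is formed.

**Corollary 2** *In the standard setting, let $\mathbf G=\mathbf I$, $\sigma_i=\sigma$, $p<n$ and $R_n^*=o(n-p)$. Then, for arbitrary covariates, $\widetilde h$ is asymptotically optimal and its regret is $o(R_n^*/n)$ a.s.*

Thus every $p\le(1-c)n$ is allowed as soon as the oracle risk with known $\boldsymbol\beta$ tends to zero.

**Theorem 3** *Assume (7), (8), and (9) with $(\mathbf L_h)_{ii}$ in place of $w_{ii}(h)$. Then $\widehat h^+$ is asymptotically optimal.*

*These assumptions hold in the standard setting if $G_i\ge c$, $p=o(n)$, $|X_{ij}|\le C$, and $|(\mathbf I-\mathbf W_h)\mathbf X\mathbf v|^2\ge cn|\mathbf v|^2$ for all $\mathbf v\in\mathbb R^p$ and $h\in H_n$.*

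## 5 Two examples

### 5.1 Smooth curves: the threshold is exact

Let $U_i=(U_{i1},U_{i2},U_{i3})$ be i.i.d. uniform on the torus $(\mathbb R/\mathbb Z)^3$, and consider the curves with random phases
$$T_i(z)=\sum_{l=1}^3\cos\{2\pi(lz-U_{il})\},\qquad z\in[0,1].$$
Let $d$ be the flat distance between phase vectors, which is proportional to the geodesic distance induced by the $L_2$ norm. Take $m(T_i)=\sqrt2\cos(2\pi U_{i1})$, $\mathbf G=\mathbf I$, and standard normal errors independent of the design.

Let $K$ be any kernel admitted by APV: it is Lipschitz on $[0,\infty)$, has support $[0,1]$, and satisfies $K'\le-c$ on $(0,1)$. Let $k$ be the probability density on $\mathbb R^3$ proportional to $K(|y|)$, and put
$$\kappa=\int k^2,\qquad\mu=2\pi^2\int y_1^2k(y)\,dy,\qquad F_0(x)=\mu^2x^4+\kappa x^{-3}.$$
Let $x_0$ be the minimizer of $F_0$ on $(0,\infty)$. Fix $\bar x>x_0$ and $1/7<a<1/3$, and set
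$$H_n=n^{-1}\mathbb Z\cap[n^{-a},\bar xn^{-1/7}].$$
Then $R_n^*\asymp n^{3/7}$ a.s. (Lemma 5).

**Theorem 4** *In this model, let $1\le p=p_n\le n^{3a}$.*

*(a) If $p=o(n^{3/7})$, then $\widehat h$ is asymptotically optimal for every choice of covariates.*

*(b) Otherwise there are covariates $X_{ij}=g_j(T_i)+\eta_{ij}$, with smooth $g_j$ depending on $n$, $|g_j|\le\sqrt2$, and independent random signs $\eta_{ij}$, such that*
$$\limsup_n\ \mathrm{ASE}(\widehat h)\big/\min_{H_n}\mathrm{ASE}>1\quad\text{a.s.}$$
*If $p/n^{3/7}\to\infty$, they can be chosen so that a.s. $\widehat h\asymp p^{-1/3}$ and the regret of $\widehat h$ has exact order $p/n$.*

*(c) For every choice of covariates, $\widetilde h$ is asymptotically optimal with regret $o(n^{-4/7})$ a.s.*

In (b), the covariance matrix of $X-E(X\mid T)$ is the identity, so the failure is not due to weak identifiability. The Lipschitz constants of the $g_j$ grow with $n$, which is why Corollary 1(b) does not apply.

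### 5.2 A discrete design: the constant is exact

When $\Lambda=1$, the last bound in Theorem 1 equals 5.

**Theorem 5** *For every rational $\omega\in[2,5)$ there are nonrandom designs and grids, along a sequence of sample sizes, with $K=\mathbf 1_{[0,1]}$, $\mathbf G=\mathbf I$, standard normal errors and $\Lambda=1$, which satisfy (7)–(9) and for which $\mathrm{ASE}(\widehat h)/\min_{H_n}\mathrm{ASE}\to\omega$ a.s.*

## 6 Concluding remarks

The APV criterion contains an extra term $-2D(h)/n$ that depends on the bandwidth. For smoothers of bounded norm this term is harmless while $p=o(R_n)$. From that order on it can move the selected bandwidth, and for larger $p$ it can change the order of that bandwidth. The rules of Sect. 3.2 remove the effect.

Our results concern finite grids, independent errors and the loss at the design points. The regret bound without a term in $p/n$ requires constant variance. For heteroscedastic errors, the corrected rule is only shown to satisfy (3), under a leverage condition. We have not studied finite sample behaviour.

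## Appendix

### Notation

Put $p_h=\operatorname{tr}\mathbf P_h$, so that $p_h\le\operatorname{rank}\mathbf X\le p$. Put $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\mathbf Q=\mathbf I-\mathbf P$, and let $\langle\cdot,\cdot\rangle_G$ be the inner product of $\|\cdot\|_G$. Define
$$\mathbf b_h=-(\mathbf I-\mathbf P_h)(\mathbf I-\mathbf W_h)\mathbf m,\qquad\mathbf f_h=\mathbf b_h+\mathbf S_h\boldsymbol\varepsilon,\qquad\mathbf u_h=\mathbf b_h+\mathbf L_h\boldsymbol\varepsilon .$$
Order symbols are almost sure and uniform in $h\in H_n$.

### Auxiliary results

**Lemma 1** *We have $\widehat{\mathbf r}_h-\mathbf r=\mathbf f_h$, $\widehat{\mathbf r}_h-\widehat{\mathbf r}_0=\mathbf u_h$, $\mathbf L_h\mathbf P=\mathbf 0$ and $\|\mathbf L_h\|\le\|\mathbf S_h\|\le2\|\mathbf W_h\|$. Moreover,*
$$\|\mathbf S_h\|_F^2=\operatorname{rank}\mathbf X+\|\mathbf L_h\|_F^2=p_h+\|\mathbf W_h\|_F^2-\|\mathbf P_h\mathbf W_h\|_F^2.\tag{15}$$
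*If $\mathbf G=\mathbf I$ and $\sigma_i=\sigma$, then $\rho(h)\le R^*(h)$.*

*Proof* The matrix $\mathbf I-\mathbf S_h=(\mathbf I-\mathbf P_h)(\mathbf I-\mathbf W_h)$ annihilates $\mathbf X$. This gives the two error formulas and $\mathbf L_h=\mathbf S_h\mathbf Q$. The norm bounds and (15) follow from the decompositions
$$\mathbf S_h=\mathbf P+\mathbf S_h\mathbf Q=\mathbf P_h+(\mathbf I-\mathbf P_h)\mathbf W_h,$$
both of which are orthogonal for the Frobenius product. By (15), $\|\mathbf L_h\|_F\le\|\mathbf W_h\|_F$. Also $|\mathbf b_h|\le|(\mathbf I-\mathbf W_h)\mathbf m|$, and the last claim follows. ∎

**Lemma 2** *Assume (7), and (8) with positive numbers $s(h)$ in place of $R(h)$. Let $Z_h=\boldsymbol\varepsilon^T\mathbf A_h\boldsymbol\varepsilon+\mathbf v_h^T\boldsymbol\varepsilon$, where the coefficients do not depend on the errors and*
$$\|\mathbf A_h\|_F+|\mathbf v_h|\le C\|\mathbf W_h\|\,s(h)^{1/2}.$$
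*Then $Z_h-EZ_h=o(s(h))$.*

*Proof* Under (7), Theorem 2 of Whittle (1960) gives
$$E|\mathbf v^T\boldsymbol\varepsilon|^q\le C|\mathbf v|^q,\qquad E|\boldsymbol\varepsilon^T\mathbf A\boldsymbol\varepsilon-E\boldsymbol\varepsilon^T\mathbf A\boldsymbol\varepsilon|^q\le C\|\mathbf A\|_F^q.$$
Hence $P(|Z_h-EZ_h|>\delta s(h))\le C\delta^{-q}(\|\mathbf W_h\|^2/s(h))^{q/2}$. Sum over $h$ and $n$ and apply the Borel–Cantelli lemma. ∎

**Lemma 3** *For any $n\times p$ matrix $\boldsymbol\Psi$ and any $n\times n$ matrix $\mathbf A$,*
$$|\operatorname{tr}(\mathbf P_h\mathbf A)-\operatorname{tr}(\boldsymbol\Psi^T\mathbf A\boldsymbol\Psi)|^2\le2p\|\mathbf A\|^2\big\{\|\boldsymbol\Psi^T\boldsymbol\Psi-\mathbf I\|_F^2+2\|(\mathbf I-\mathbf P_h)\boldsymbol\Psi\|_F^2\big\}.$$

*Proof* Expanding the squares shows that $\|\mathbf P_h-\boldsymbol\Psi\boldsymbol\Psi^T\|_F^2$ equals the expression in braces plus $p_h-p\le0$. The matrix $\mathbf P_h-\boldsymbol\Psi\boldsymbol\Psi^T$ has rank at most $2p$, so its nuclear norm is at most $\sqrt{2p}$ times its Frobenius norm. ∎

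**Lemma 4** *In the standard setting, $\Lambda=O(1)$, the column sums of $\mathbf W_h$ are bounded, $w_{ij}(h)\le C/(n\phi(h))$ and $\sum_jw_{ij}(h)^2\asymp1/(n\phi(h))$. If also $p=o(\nu_n)$ or $G_i\ge c$, then $R(h)\ge c\sum_iG_i/(n\phi(h))$, and (8) and (9) hold.*

*Proof* Apply Bernstein's inequality given $T_i$, and take a union bound over $i$ and $h$. For large $n$, the numbers of curves within distances $h/2$ and $h$ of $T_i$ both have exact order $n\phi(h)$. Since $0<K(1/2)\le K(0)$, the claims on the weights follow. Bounded row and column sums give $\Lambda=O(1)$. We also obtain $\|\mathbf W_h\|_G^2\asymp\sum_iG_i/(n\phi(h))$.

Now $R(h)\ge\sigma_-^2\|\mathbf S_h\|_G^2$. If $p=o(\nu_n)$, then (2) gives
$$\|\mathbf S_h\|_G\ge\|\mathbf W_h\|_G-2\Lambda\sqrt p=(1-o(1))\|\mathbf W_h\|_G.$$
If $G_i\ge c$, use instead $\|\mathbf S_h\|_F^2\ge\Lambda^{-2}\|\mathbf W_h\|_F^2$, which follows from (15) and $\|\mathbf P_h\mathbf W_h\|_F^2\le\Lambda^2p_h$. In both cases we get the lower bound on $R(h)$. By (11) it implies (9), and also (8) for large $q$. ∎

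The last two lemmas concern the model of Sect. 5.1. Let
$$\lambda(\xi)=\int k(y)\cos(2\pi\xi\cdot y)\,dy,\qquad \pi_l(y)=\frac{y^l(1-y)^2}{1+(1-y)^2}\quad(l=1,2).$$
The function $\lambda$ is smooth and radial, and $|\lambda|\le1$. With $e_1=(1,0,0)$, we have $1-\lambda(he_1)\sim\mu h^2$ as $h\to0$.

Let $J=J_n\subset\{j\in\mathbb Z^3:j_1\ge2\}$ be nonrandom, with at most $p$ elements. Index $\operatorname{card}J$ of the covariates by $J$, and for these put $g_j(T_i)=\sqrt2\cos(2\pi j\cdot U_i)$. For the others put $g_j=0$. Let $X_{ij}=g_j(T_i)+\eta_{ij}$, with symmetric signs $\eta_{ij}$ independent of each other and of everything else.

**Lemma 5** *For $1\le p\le n^{3a}$, we have $R^*(h)=\mu^2nh^4+\kappa h^{-3}+o(h^{-3})$ and*
$$D(h)=p-\sum_{j\in J}\pi_1(\lambda(hj))+o(p),$$
$$R(h)=|\mathbf b_h|^2+\kappa h^{-3}+p-\sum_{j\in J}\pi_2(\lambda(hj))+o(p+h^{-3}).$$
*Here $|\mathbf b_h|^2\le\mu^2nh^4+o(h^{-3})$, with equality if $p=O(n^{3/7})$.*

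*Proof* Put $\delta_h=\{\log n/(nh^3)\}^{1/2}=o(1)$. Regard $k_h=h^{-3}k(\cdot/h)$ as a function on the torus, and let $\mathbf K$ be the symmetric matrix with entries $K_{il}=k_h(U_i-U_l)/n$. Write $\mathbf g_j=(g_j(T_i))_i$ and $\boldsymbol\eta_j=(\eta_{ij})_i$. Put $\lambda_j=\lambda(hj)$ for $j\in J$, and $\lambda_j=0$ otherwise.

Apply Bernstein's inequality given $U_i$, with a union bound over the polynomially many triples $(i,j,h)$. The terms with $l=i$ are negligible, and we obtain, uniformly in all indices,
$$\sum_lK_{il}=1+O(\delta_h),\qquad nh^3\sum_lK_{il}^2=\kappa+O(\delta_h),$$
$$(\mathbf K\mathbf g_j)_i=\lambda_jg_j(T_i)+O(\delta_h),\qquad(\mathbf K\boldsymbol\eta_j)_i=O(\delta_h),$$
$$\sum_lK_{il}\{m(T_i)-m(T_l)\}=\{1-\lambda(he_1)\}m(T_i)+O(h\delta_h).$$
In the first four relations the averaged variables have size and variance $O(h^{-3})$. In the last they carry a further factor $O(h)$.

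Hence $w_{il}=K_{il}(1+O(\delta_h))$, and the relations for $\mathbf g_j$ and $\boldsymbol\eta_j$ also hold with $\mathbf W_h$ or $\mathbf W_h^T$ in place of $\mathbf K$. Furthermore, $\|\mathbf W_h\|_F^2\sim\kappa h^{-3}$ and
$$(\mathbf I-\mathbf W_h)\mathbf m=\{1-\lambda(he_1)\}\mathbf m+\boldsymbol\zeta_h,\qquad|\boldsymbol\zeta_h|^2=O(h^{-1}\log n)=o(h^{-3}).\tag{16}$$
Since $|\mathbf m|^2\sim n$ and $nh^4=O(h^{-3})$, this gives the formula for $R^*(h)$ and the upper bound on $|\mathbf b_h|^2$.

By Hoeffding's inequality, the Gram matrix of the vectors $\mathbf m$, $\mathbf g_j$ $(j\in J)$ and all $\boldsymbol\eta_j$, divided by $n$, differs from the identity by $O(\sqrt{\log n/n})$ in each entry. Let $c_j=\{1+(1-\lambda_j)^2\}^{1/2}$ for $j\in J$, and $c_j=1$ otherwise. Let $\boldsymbol\Psi$ and $\boldsymbol\Psi'$ have columns
$$\boldsymbol\psi_j=\frac{(1-\lambda_j)\mathbf g_j+\boldsymbol\eta_j}{c_j\sqrt n},\qquad\boldsymbol\psi_j'=\frac{(\mathbf I-\mathbf W_h)(\mathbf g_j+\boldsymbol\eta_j)}{c_j\sqrt n}.$$
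Then $\mathbf P_h$ is the projection on the column space of $\boldsymbol\Psi'$, and
$$\|\boldsymbol\Psi-\boldsymbol\Psi'\|_F^2=O(p\delta_h^2),\qquad\|\boldsymbol\Psi^T\boldsymbol\Psi-\mathbf I\|_F^2=O(p^2\log n/n).\tag{17}$$
Both quantities are $o(p)$.

The vector $\mathbf W_h^T\boldsymbol\psi_j$ is within distance $O(\delta_h)$ of $\lambda_j(1-\lambda_j)\mathbf g_j/(c_j\sqrt n)$. Therefore
$$\boldsymbol\psi_j^T\mathbf W_h\boldsymbol\psi_j=\pi_1(\lambda_j)+o(1),\qquad|\mathbf W_h^T\boldsymbol\psi_j|^2=\pi_2(\lambda_j)+o(1).$$
Apply Lemma 3 to $\mathbf A=\mathbf I$, $\mathbf W_h$ and $\mathbf W_h\mathbf W_h^T$, whose norms are bounded by Lemma 4. Together with (15), this proves the formulas for $D(h)$ and $R(h)$.

Finally let $p=O(n^{3/7})$ and fix $x>0$. For $h\ge xn^{-1/7}$, both quantities in (17) tend to zero, and so does $|\boldsymbol\Psi^T\mathbf m|^2/n=O(p\log n/n)$. Hence $|\mathbf P_h\mathbf m|^2=o(n)$, and (16) gives $|\mathbf b_h|^2=\mu^2nh^4+o(h^{-3})$. For smaller $h$ we have $nh^4\le x^7h^{-3}$. As $x$ is arbitrary, the equality is uniform on $H_n$. ∎

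**Lemma 6** *The negative part of $\lambda$ is not integrable on $\mathbb R^3$.*

*Proof* The argument rests on the classical smoothness of radial Fourier integrals (Schoenberg 1938). For $\delta>0$, the integral $\int\lambda(\xi)e^{-\delta|\xi|^2}d\xi$ is a Gaussian average of $k$, so it is at most $\sup k$. If the negative part of $\lambda$ were integrable, monotone convergence would therefore make $\lambda$ integrable. Fourier inversion and averaging over spheres would give
$$k(re_1)=\int\lambda(\xi)\frac{\sin(2\pi r|\xi|)}{2\pi r|\xi|}\,d\xi.$$
The derivative of the fraction in $r$ is bounded by $2/r$, so $K$ would be differentiable at 1. But its difference quotients at 1 vanish on the right and are at most $-c$ on the left. ∎

### Proof of Theorem 1

We expand a slightly more general criterion. Let $\ell_i=\ell_i(h)$ depend only on the design and satisfy (9) in place of $w_{ii}(h)$, and let $\mathrm{CV}_\ell$ be (4) with this replacement. Sums run over $\{i:G_i>0\}$. Put $a_i=(1-\ell_i)^{-2}-1=2\ell_i+O(\ell_i^2)$. As $\mathbf Y-\widehat{\mathbf r}_h=\boldsymbol\varepsilon-\mathbf f_h$,
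$$n\mathrm{CV}_\ell(h)=\|\boldsymbol\varepsilon\|_G^2+\|\mathbf f_h\|_G^2-2\langle\boldsymbol\varepsilon,\mathbf f_h\rangle_G+\sum G_ia_i\varepsilon_i^2-2\sum G_ia_i\varepsilon_if_{h,i}+\sum G_ia_if_{h,i}^2.$$
We have $\|\mathbf b_h\|_G^2+\sigma_-^2\|\mathbf S_h\|_G^2\le R(h)$, and so
$$\|\mathbf S_h^T\mathbf G\mathbf S_h\|_F+|\mathbf S_h^T\mathbf G\mathbf b_h|\le C\|\mathbf W_h\|R(h)^{1/2}.$$
Lemma 2 gives $\|\mathbf f_h\|_G^2=R(h)(1+o(1))$. This is the first part of (12), and it uses only (7) and (8). Since $\max|a_i|\to0$, it also shows that the last sum is $o(R(h))$.

Lemma 2 applies to the third, fourth and fifth terms too, because $\|\mathbf G\mathbf S_h\|_F^2$, $|\mathbf G\mathbf b_h|^2$ and $\sum G_ia_i^2$ are $O(R(h))$. The relevant means are
$$E\langle\boldsymbol\varepsilon,\mathbf f_h\rangle_G=\sum G_i\sigma_i^2(\mathbf S_h)_{ii},\qquad E\sum G_ia_i\varepsilon_i^2=2\sum G_i\sigma_i^2\ell_i+o(R(h)),$$
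$$\Big|E\sum G_ia_i\varepsilon_if_{h,i}\Big|\le\sigma_+^2\Big(\sum G_ia_i^2\Big)^{1/2}\|\mathbf S_h\|_G=o(R(h)).$$
Thus
$$n\mathrm{CV}_\ell(h)=\|\boldsymbol\varepsilon\|_G^2+R(h)-2\sum G_i\sigma_i^2\{(\mathbf S_h)_{ii}-\ell_i\}+o(R(h)).\tag{18}$$
Taking $\ell_i=w_{ii}(h)$ and using (2) completes the proof of (12).

Comparing $\widehat h$ with a minimizer of $R$, we obtain
$$(1-o(1))R(\widehat h)\le(1+o(1))R_n+2\big(\max_{H_n}D-\min_{H_n}D\big).\tag{19}$$
Now $D(h)=\operatorname{tr}(\mathbf G\boldsymbol\Sigma\mathbf P_h)-\operatorname{tr}(\mathbf G\boldsymbol\Sigma\mathbf P_h\mathbf W_h)$. The first trace lies in $[0,\sigma_+^2p]$ and the second has modulus at most $\sigma_+^2\Lambda p$. So the oscillation of $D$ is at most $3\sigma_+^2\Lambda p$. This proves (13) and the optimality statement.

If $\mathbf G=\mathbf I$ and $\sigma_i=\sigma$, put $p_0=\operatorname{rank}\mathbf X$. Then $D(h)/\sigma^2\in[(1-\Lambda)p_0,(1+\Lambda)p_0]$, while $R_n\ge\sigma^2p_0$ by (15). Inserting these bounds in (19) gives the factor $1+4\Lambda$. ∎

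### Proof of Corollary 1

By Lemma 4, Theorem 1 applies in both cases and $\Lambda=O(1)$. In case (a), $R_n\ge c\nu_n$, so $\Lambda p=o(R_n)$.

In case (b), we have $\|\mathbf W_h\|_F^2=O(n^{1-\tau})$. Apply Whittle's inequality to each column of $\boldsymbol\eta$, given the curves, and then Minkowski's inequality. For every $q$, the $L_q$ norm of
$$(\|\mathbf W_h\boldsymbol\eta\|_F^2+\|\mathbf W_h^T\boldsymbol\eta\|_F^2)/(np)$$
is $O(n^{-\tau})$. By (11) and the Borel–Cantelli lemma, this quantity is $o(1)$. The Hölder condition then yields $\|(\mathbf I-\mathbf W_h)\mathbf X-\boldsymbol\eta\|_F^2=o(np)$.

Hence $\boldsymbol\Psi=\boldsymbol\eta(\boldsymbol\eta^T\boldsymbol\eta)^{-1/2}$ has orthonormal columns and satisfies
$$\|(\mathbf I-\mathbf P_h)\boldsymbol\Psi\|_F^2+\|\mathbf W_h^T\boldsymbol\Psi\|_F^2=o(p).$$
Lemma 3 with $\mathbf A=(\mathbf I-\mathbf W_h)\mathbf G\boldsymbol\Sigma$ gives $D(h)=\operatorname{tr}(\boldsymbol\Psi^T\mathbf G\boldsymbol\Sigma\boldsymbol\Psi)+o(p)$, where the trace does not depend on $h$. With $\mathbf A=\mathbf I$ it gives $p_h\sim p$, so $R_n\ge cp$ by (15). The result follows from (19). ∎

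### Proof of Theorem 2

Put $s(h)=\rho(h)+s_n$ and $t_h=\langle\mathbf Q,\mathbf L_h\rangle_G$, and note that $\rho(h)=\|\mathbf b_h\|_G^2+\sigma^2V(h)$. Lemma 2 and $\mathbf L_h\mathbf P=\mathbf 0$ give
$$\|\mathbf u_h\|_G^2=\rho(h)+o(s(h)),\quad\langle\mathbf P\boldsymbol\varepsilon,\mathbf u_h\rangle_G=o(s(h)),\quad\langle\mathbf Q\boldsymbol\varepsilon,\mathbf u_h\rangle_G=\sigma^2t_h+o(s(h)).$$
As $\mathbf f_h=\mathbf P\boldsymbol\varepsilon+\mathbf u_h$,
$$n\{\mathrm{ASE}(h)-\mathrm{ASE}_0\}=\rho(h)+o(s(h)).\tag{20}$$
Let $M(h)=\|\mathbf I-\mathbf S_h\|_G^2=N-2t_h+V(h)$ and $Z=\|\mathbf Q\boldsymbol\varepsilon\|_G^2-\sigma^2N$. As $\mathbf Y-\widehat{\mathbf r}_h=\mathbf Q\boldsymbol\varepsilon-\mathbf u_h$,
$$\|\mathbf Y-\widehat{\mathbf r}_h\|_G^2=Z+\sigma^2M(h)+\|\mathbf b_h\|_G^2+o(s(h)).$$
Suppose that $V(h)\le N/4$. Since $|t_h|\le\sqrt{NV(h)}$, we have $N/4\le M(h)\le2(N+V(h))$. So the factor $\gamma_h=(N+V(h))/M(h)=1+2t_h/M(h)$ satisfies
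$$\gamma_h\ge1/2,\qquad|\gamma_h-1|\le8\sqrt{V(h)/N}\le4.$$
The variable $Z$ can be much larger than $s(h)$, but it does not depend on $h$. Moreover $\|(\gamma_h-1)\mathbf Q\mathbf G\mathbf Q\|_F\le8\sqrt{V(h)}$, so $(\gamma_h-1)Z=o(s(h))$ by Lemma 2. Hence
$$n\,\mathrm{FPE}(h)=Z+\sigma^2N+\sigma^2V(h)+\gamma_h\|\mathbf b_h\|_G^2+o(s(h)).$$

Let $h_0$ minimize $\rho$, and put $\bar s=\rho_n+s_n$. Since $V(h_0)\le\rho_n/\sigma^2=o(N)$, the bandwidth $h_0$ is eligible for large $n$, and $\gamma_{h_0}\to1$. Therefore
$$\sigma^2V(\widetilde h)+\gamma_{\widetilde h}\|\mathbf b_{\widetilde h}\|_G^2\le\rho_n+o(\bar s)+o(\rho(\widetilde h)).\tag{21}$$
The bound $\gamma_{\widetilde h}\ge1/2$ first gives $\rho(\widetilde h)\le2\rho_n+o(\bar s)$. It follows that
$$|\gamma_{\widetilde h}-1|\,\rho(\widetilde h)\le16\sqrt{\rho_n/N}\,\sqrt{\rho_nV(\widetilde h)}+o(\bar s)=o(\bar s).$$
Returning to (21), we get $\rho(\widetilde h)=\rho_n+o(\bar s)$. With (20), this proves (14) and the statement for $s_n=0$.

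Under (8), take $s_n=\sigma^2\|\mathbf P\|_G^2$. Then $s(h)=R(h)$, and optimality follows from (14) and the first part of (12). ∎

### Proof of Corollary 2

We have $N\ge n-p$, and $\rho_n\le R_n^*$ by Lemma 1, so $\rho_n=o(N)$. Lemma 4 gives (8), and also $R_n^*\ge\sigma^2\min_{H_n}\|\mathbf W_h\|_F^2\ge cn^\tau$. Hence Theorem 2 applies with $s_n=R_n^*$ and $q$ large. ∎

### Proof of Theorem 3

For $\ell_i=(\mathbf L_h)_{ii}$, the sum in (18) equals $\sum G_i\sigma_i^2\mathbf P_{ii}$, which does not depend on $h$. This proves optimality.

Under the sufficient conditions, $\mathbf X$ and $(\mathbf I-\mathbf W_h)\mathbf X$ have bounded entries. Since $\Lambda=O(1)$, their Gram matrices both have smallest eigenvalue at least $cn$. So $\mathbf P_{ii}$ and $(\mathbf P_h)_{ii}$ are $O(p/n)$. By Lemma 4,
$$|(\mathbf P_h\mathbf W_h)_{ii}|^2\le(\mathbf P_h)_{ii}\sum_jw_{ji}^2\le\frac{Cp}{n^2\phi(h)}.$$
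Thus $|(\mathbf L_h)_{ii}|\le C\{p+1/\phi(h)\}/n\to0$. Lemma 4 and (15) give (8) and $R(h)\ge c\{p+1/\phi(h)\}$. The modified condition (9) follows. ∎

### Proof of Theorem 4

The model is in the standard setting with $\phi(h)=h^3$ and $\nu_n\asymp n^{3/7}$. So (a) and (c) follow from Corollaries 1(a) and 2, and (12) holds by Lemma 4.

For (b), pass to a subsequence along which $p/n^{3/7}\to\theta\in(0,\infty]$. We use the covariates of Lemma 5 with $J=\mathbb Z^3\cap s^{-1}\Omega$. Here $s\to0$ is a scale, and $\Omega\subset\{\xi_1>0\}$ is a closed ball or a finite union of closed cubes, with volume $|\Omega|$. By Riemann sums, $s^3\operatorname{card}J\to|\Omega|$ and, uniformly for bounded $x$,
$$s^3\sum_{j\in J}\pi_l(\lambda(xsj))\to I_l(x):=\int_\Omega\pi_l(\lambda(x\xi))\,d\xi.$$

*Case $\theta<\infty$.* Take $s=n^{-1/7}$ and $|\Omega|<\theta$, so that $\operatorname{card}J\le p$ eventually. Put $F=F_0+\theta-I_2\ge F_0$. By (12) and Lemma 5, with $x=h/s$,
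$$s^3n\,\mathrm{ASE}(h)=F(x)(1+o(1)),$$
$$s^3\{n\mathrm{CV}(h)-|\boldsymbol\varepsilon|^2\}+2\theta=F(x)+2I_1(x)+o(x^{-3}).$$
Both limit functions are equivalent to $\kappa x^{-3}$ at zero, and $H_n/s$ becomes dense in $(0,\bar x]$. Hence every limit point of $\widehat h/s$ minimizes $F+2I_1$ on $(0,\bar x]$, whereas $s^3n\min\mathrm{ASE}\to\min F$. The sets of minimizers of $F$ and $F+2I_1$ are compact, so it suffices to make them disjoint.

The smooth function $r\mapsto\pi_1(\lambda(re_1))$ vanishes at zero and is positive for small $r>0$. Its derivative is therefore nonzero at some $r_0>0$. Let $\Omega$ be a ball centred at $(r_0/x_0)e_1$. There is an open interval around $x_0$, contained in $(0,\bar x)$, on which $I_1'$ does not vanish for any sufficiently small radius. As the radius tends to zero, $I_1$ and $I_2$ tend to zero uniformly. So for a small radius, all minimizers of $F$ and $F+2I_1$ lie in this interval. A common minimizer would be a critical point of both functions, and hence a zero of $I_1'$, which is impossible.

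*Case $\theta=\infty$.* By Lemma 6 and symmetry, there is a finite union of closed cubes $\Omega\subset\{\xi_1>0,\ \lambda<0\}$ with $\int_\Omega|\lambda|\ge\max(2\kappa,1)$. Then $|\Omega|\ge1$. Also $I_1(1)\le-\kappa$, because $\pi_1(y)\le y/2$ for $y<0$.

Take $s=(2|\Omega|/p)^{1/3}$. Then $\operatorname{card}J\sim p/2$, and $\kappa s^{-3}=c_0p$ with $c_0=\kappa/(2|\Omega|)$. Since $2^{1/3}n^{-a}\le s=o(n^{-1/7})$, there is $h_1\in H_n$ with $h_1\sim s$. On $H_n$ we have $nh^4=o(p)$, so Lemma 5 and $\pi_2\ge0$ give
$$R(h_1)-2D(h_1)\le-p-c_0p+o(p).\tag{22}$$

For any $h\in H_n$ put $y_h=\kappa/(2h^3)$. Parseval's identity on the torus gives $\sum_{j\in\mathbb Z^3}\lambda(hj)^2=2y_h$. As $J$ and $-J$ are disjoint,
$$\sum_J\pi_2(\lambda(hj))\le\sum_J\lambda(hj)^2\le y_h,\qquad\sum_J|\pi_1(\lambda(hj))|\le\sqrt{py_h}.$$
By Lemma 5, $R(h)=O(p+y_h)$ and
$$R(h)\ge p+y_h+o(p+y_h),\qquad R(h)-2D(h)\ge-p+y_h-2\sqrt{py_h}+o(p+y_h).$$
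Combine the second bound with (12), (22) and $\mathrm{CV}(\widehat h)\le\mathrm{CV}(h_1)$. For $y=y_{\widehat h}$ this gives
$$y-2\sqrt{py}\le-c_0p+o(p+y).$$
Hence $c_0^2/4-o(1)\le y/p\le4+o(1)$. Therefore $\widehat h\asymp p^{-1/3}$ and $(1+c_0^2/4-o(1))p\le R(\widehat h)\le Cp$. On the other hand, $R_n\le R(\max H_n)\le p+o(p)$. The first part of (12) finishes the proof. ∎

### Proof of Theorem 5

Write $\omega=2v/w$ with integers $1\le w\le v$. Let $\Gamma$ be a $w$-regular bipartite graph on $2v$ vertices, and let $\chi=\pm1$ indicate its two sides. For $p\ge2$, index $n=2vp(p+1)$ points by triples $(b,x,l)$, with $b\in\mathbb Z/(p+1)\mathbb Z$, $x\in\Gamma$ and $1\le l\le p$. Two distinct points are at distance

- 2 if they share $b$ and their vertices are adjacent in $\Gamma$;
- 3 if they share $b$ and their vertices are not adjacent, or if they share $(x,l)$ and have consecutive $b$;
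- 4 otherwise.

This is a metric. Like every finite metric, it can be realized by continuous curves under the supremum norm. Take $m=0$ and $H_n=\{2,3\}$.

All closed balls of radius 2 have $1+wp$ points, and all those of radius 3 have $2vp+2$ points. So $\mathbf W_2$ and $\mathbf W_3$ are symmetric and stochastic, $\Lambda=1$, $\|\mathbf W_2\|_F^2\sim\omega p$ and $\|\mathbf W_3\|_F^2\sim p$.

Let $\mathcal V$ be the $p$-dimensional space of vectors that depend only on $b$ and sum to zero. Let the $p$ columns of $\mathbf X$ span $\{(1+\vartheta\chi)f:f\in\mathcal V\}$, where $\vartheta>0$.

The matrix $\mathbf W_2$ is the identity on $\mathcal V$, and acts on $\chi\mathcal V$ as the scalar $(1-wp)/(1+wp)\to-1$. Hence $\mathbf P_2$ is the projection on $\chi\mathcal V$. This and (15) give $R(2)\sim\omega p$ and $D(2)\sim2p$.

The matrix $\mathbf W_3$ preserves $\mathcal V$, where its eigenvalues are
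$$\frac{2vp+2\cos\{2\pi j/(p+1)\}}{2vp+2}\in\Big[1-\frac2{vp},\,1\Big),\qquad j=1,\dots,p.$$
Thus $\mathbf I-\mathbf W_3$ is invertible on $\mathcal V$. For fixed $p$, it follows that $\mathbf P_3$ tends to the projection on $\mathcal V$ as $\vartheta\to0$. Choosing $\vartheta=\vartheta_p$ small enough gives $R(3)\sim p$ and $D(3)=o(p)$.

Condition (8) holds with $q=4$, and (9) holds because $w_{ii}=O(1/p)$. The values of $R-2D$ at 2 and 3 are $(\omega-4+o(1))p$ and $(1+o(1))p$. Since $\omega<5$, (12) shows that $\widehat h=2$ eventually and that the ratio tends to $\omega$. ∎
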